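# A Dichotomy for Model Checking Fairness with ω-Regular Future Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Song, Feng and Zhang verify fairness assumptions built from F and G by inspecting strongly connected components (SCCs), with no automaton for the assumption. We determine how far this method extends. Fix a finite set of ω-regular future modalities, nest them freely with F, G and the Boolean connectives, and represent formulas with shared subformulas. Then one of two cases holds, and it is decidable which. Either all fair formulas can be checked on the SCCs of subgraphs of one polynomial-size graph built from the system alone, and model checking is coNP-complete, or model checking is PSPACE-complete.

We then treat all formulas, fair or not, over modalities whose syntactic groups are solvable. These include all modalities definable in LTL. Model checking is in coNP, with counterexamples of polynomial length, if the modalities all lie in one of three decidable classes. Otherwise it is PSPACE-complete.

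## 1 Introduction

A system is usually checked against a formula of *Linear Temporal Logic* (LTL) by translating the negated formula into a Büchi automaton and searching its product with the system [21]. The automaton can be exponentially large. Sistla and Clarke [19] found that the complexity depends on the temporal operators. With F alone or X alone, model checking is coNP-complete. With both, or with U, it is PSPACE-complete.

Fairness assumptions are a common source of large automata, since they tend to repeat one pattern for every process. Li et al. [14] showed that an assumption built from F and G needs no automaton. It is a disjunction of conditions $\mathsf{FG}\,l\wedge\bigwedge_j\mathsf{GF}\,l_j$, and each of these can be tested on SCCs. They also showed that $\mathsf{FG}(a\vee\mathsf X(b\,\mathsf U\,c))$ has no such form, because its truth depends on the order of the states in an SCC. For such formulas they return to the product. Which constructs, then, can be added to F and G before SCC analysis breaks down, and what is the cost when it does?

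We answer this for every finite set of ω-regular future modalities. A modality is a pattern, such as $\mathsf G(a\to\mathsf{XX}b)$, whose arguments may be arbitrary formulas. The answer has three parts.

- We define *order-blind* modalities and extend the SCC method to all fair formulas built from them (Theorem 1).
- We show that this is the exact limit. A single modality that is not order-blind makes the problem PSPACE-complete and can force exponentially long counterexamples. Order-blindness is decidable (Theorem 2).
- For modalities with solvable syntactic groups we classify model checking of all formulas (Theorem 3). This extends the model checking classification of Sistla and Clarke to every fragment generated by finitely many LTL-definable modalities and all Boolean connectives.

Some restrictions should be kept in mind. Modalities look only at the future. Formulas share equal subformulas, and some of the lower bounds use this. The degrees of our polynomials depend on the modalities, and we make no claim about practical running times.

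**Related Work.** Earlier classifications keep the standard operators and restrict their choice, their nesting or the Boolean connectives [4, 9, 15, 19]. See [7] for a recent survey. Müller and Sickert [16] handle fair formulas with F, G and X using a window of recent letters, whose length grows with the formula. Our window length is fixed. Normal forms for full LTL are studied in [11].

The closest algebraic work is by Fleischer and Kufleitner [12]. Intersection non-emptiness for finite monoids is PSPACE-complete for varieties not contained in **DS**, and is in NP within the smaller variety **DO**. Our register reduction adapts their idea, which goes back to [5]. We must also deal with nesting, with infinite words, and with logics that cannot express "always". Our Lemma 8 reaches into the gap between **DO** and **DS**, for fixed semigroups with solvable groups. It combines Rhodes's analysis of minimal congruences [22], a theorem of [1], and the polynomial method in the spirit of [3]. Stable semigroups are a standard tool for modular predicates [8]. Lemma 1 is a form of the locality of **DS** [13]. The self-restoring counters in Appendix C follow the idea of [6].

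**Organization of the paper.** Section 2 fixes notation. Section 3 gives the algorithm, the two dichotomies and examples. Section 4 concludes. The appendix proves Theorems 2 and 3.

## 2 Preliminaries

A *modality* $M$ of arity $k$ is an ω-regular language over $\Sigma=\{0,1\}^k$. The *verdict* $[w]$ is 1 if $w\in M$ and 0 otherwise. For a finite set $\mathcal M$ of modalities, $\mathrm{LTL}(\mathcal M)$ has the grammar

$$\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid M(\varphi,\dots,\varphi)\qquad(M\in\mathcal M).$$

On a path, the *argument word* of $M(\varphi_1,\dots,\varphi_k)$ lists the truth values of $\varphi_1,\dots,\varphi_k$ position by position. The formula holds at position $i$ if the suffix of this word from $i$ has verdict 1. Formulas are given as directed acyclic graphs, and $|\varphi|$ counts distinct subformulas. The set $\mathcal M$ is fixed, and constants may depend on it.

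A Kripke structure $\mathcal K$ is finite and total and has one initial state. Its size $|\mathcal K|$ counts states and transitions. A *witness* for $\varphi$ is a path $\sigma c^\omega$ from the initial state that satisfies $\varphi$. Its length is $|\sigma|+|c|$. A *counterexample* is a witness for $\neg\varphi$. The problem $\mathrm{MC}(\mathcal M)$ asks whether all paths from the initial state satisfy a given $\varphi\in\mathrm{LTL}(\mathcal M)$.

A formula is *fair* if adding or removing a finite prefix never changes its truth. Every formula $\mathsf{FG}\psi$ is fair, and every fair $\varphi$ is equivalent to $\mathsf{FG}\varphi$. So we define $\mathrm{FairMC}(\mathcal M)$ as model checking for the formulas $\mathsf{FG}\psi$ with $\psi\in\mathrm{LTL}(\mathcal M\cup\{\mathsf F\})$, where $\mathsf G=\neg\mathsf F\neg$.

Both problems are in PSPACE by the usual argument. One guesses the truth values of the subformulas and verifies them on the fly, with one fixed Büchi automaton per subformula. This also shows that a witness exists whenever some path satisfies the formula. A witness can be checked in polynomial time, so polynomially long counterexamples give membership in coNP.

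**Semigroups.** We use standard facts from [17]. For nonempty words, write $x\approx x'$ if $[uxv]=[ux'v]$ for all $u\in\Sigma^*$ and $v\in\Sigma^\omega$. Write $x\sim x'$ if, in addition, $[u(xs)^\omega]=[u(x's)^\omega]$ for all $u,s\in\Sigma^*$. Both are congruences of finite index. The quotient by $\sim$ is the computable *syntactic semigroup* [2]. Replacing factors by $\sim$-equivalent ones, even infinitely often, preserves verdicts. For infinite words, $v\sim v'$ means that $[uv]=[uv']$ for all $u$.

A modality is *solvable* if all subgroups of its syntactic semigroup are solvable. For LTL-definable modalities these subgroups are trivial.

Given $m$, a *block* is a word of length $m$, and a word is *aligned* if it is a possibly empty sequence of blocks. Let $\Theta(w)$ be the set of pairs of consecutive blocks of $w$. We fix $m$ and $N$ such that, for each modality under discussion, $\Sigma^m$ and $\Sigma^{2m}$ have the same image $S$ in the syntactic semigroup, and all $N$-th powers are idempotent. Any multiple of $m$ works as well. Then $S$ is a semigroup, and we put $\bar S=S/{\approx}$. We identify words with their images when this is harmless.

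- **(S1)** Each element of $S$ is the image of a block. It factors in $S$ as $ses'$ with $e$ idempotent, because it is a product of arbitrarily many elements.
- **(S2)** Let $\rho$ be an idempotent of a finite semigroup $T$. A *unit* is an invertible element of the monoid $\rho T\rho$. A product in $\rho T\rho$ is a unit iff all its factors are. An element $t\in\rho T\rho$ is a unit iff its idempotent power is $\rho$, iff $\rho\in TtT$. If $\rho$ is in the minimal ideal, all elements of $\rho T\rho$ are units.
- **(S3)** Two idempotents are *$\mathcal J$-equivalent* if they generate the same ideal. They then have the forms $xy$ and $yx$.
- **(S4)** A unit $\gamma$ of $\varepsilon S\varepsilon$ satisfies $\gamma^\omega\sim\varepsilon^\omega$. So if $\varepsilon,f$ are idempotents and $\varepsilon f\varepsilon$ and $f\varepsilon f$ are units, then $f\varepsilon^\omega\sim f(\varepsilon f\varepsilon)^\omega\sim(f\varepsilon f)^\omega\sim f^\omega$.

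## 3 Model Checking Fairness

The truth of a fair formula on $\sigma c^\omega$ depends only on $c$. As in [14], what matters is therefore how the modalities behave on cyclic words. We first describe the behaviour that permits SCC analysis, and then the obstacles to it.

### 3.1 Fairness with Order-Blind Modalities

**Definition 1.** A modality is *order-blind* if, for some block length $m$, there are maps $\lambda_\Theta:\Sigma^m\to\{0,1\}^m$ with the following property. For every nonempty aligned $z$ with first block $b$, the $m$ suffixes of $z^\omega$ that start in this block have the verdicts $\lambda_{\Theta(z^\omega)}(b)$.

For example, F and $\mathsf{FG}(a\,\mathsf U\,b)$ are order-blind with $m=1$. The modalities $\mathsf G(a\to\mathsf{XX}b)$ and "$a$ holds at every even distance" are order-blind with $m=2$. The property passes to multiples of $m$, so one $m$ serves a finite set.

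The vertices of the *block graph* of $\mathcal K$ are the sequences of $m$ states that occur, at a position divisible by $m$, on a path from the initial state. There is an edge from one vertex to another if their concatenation is a path.

**Algorithm 1.** The input is $\mathcal K$ and a fair $\varphi$ with modal subformulas $\psi_1,\dots,\psi_n$, listed bottom-up. For each choice of sets $\Theta_1,\dots,\Theta_n$ of block pairs, do the following.

1. Label each vertex with $m$ truth values for each subformula, working bottom-up. If the arguments of $\psi_j$ form the block $\mu_j(v)$ at vertex $v$, give $\psi_j$ the values $\lambda_{\Theta_j}(\mu_j(v))$.
2. Keep the edges $(v,v')$ with $(\mu_j(v),\mu_j(v'))\in\Theta_j$ for all $j$.
3. Return *False* if some nontrivial SCC exhibits every pair of every $\Theta_j$ and has a vertex whose first value for $\varphi$ is 0.

If no choice returns *False*, return *True*.

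**Theorem 1.** *Let all modalities in $\mathcal M$ be order-blind with block length $m$. Algorithm 1 decides $\mathrm{FairMC}(\mathcal M)$ in time $2^{O(|\varphi|)}|\mathcal K|^{2m}$, using $O(|\varphi|\,|\mathcal K|^{2m})$ words of memory. A violated fair formula has a counterexample of length $O(|\mathcal K|^{3m})$, and the problem is coNP-complete.*

*Proof.* Since $\varphi$ is fair, it is violated iff $c^\omega\not\models\varphi$ for some closed walk $c$ in the block graph.

Suppose the arguments of $\psi_j$ on $c^\omega$ are given by a vertex labelling $\mu_j$. By Definition 1, applied to each rotation of $c$, the values of $\psi_j$ are given by $\lambda_\Theta\circ\mu_j$, where $\Theta$ is the image under $\mu_j$ of the edge set of $c$. By induction, all truth values on $c^\omega$ are given by vertex labellings that depend only on this edge set.

If $c^\omega\not\models\varphi$, choose the sets $\Theta_j$ that arise from $c$. The edges of $c$ survive step 2, and their SCC passes step 3. Conversely, let an SCC pass step 3, and let $c$ traverse all its edges. By induction on $j$, the sets that arise from $c$ are the chosen ones. So the labels are correct and $c^\omega\not\models\varphi$.

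Such a walk needs only $O(|\mathcal K|^{3m})$ steps. There are $2^{O(|\varphi|)}$ choices, and each takes time $O(|\varphi|\,|\mathcal K|^{2m})$. Hardness for coNP holds already for Boolean combinations of formulas $\mathsf{GF}a$ [10]. ∎

Each choice in Algorithm 1 is a condition $\mathsf{FG}\,l\wedge\bigwedge_j\mathsf{GF}\,l_j$ on edges, so the normal form of [14] carries over. As there, a property can be checked under such an assumption by taking the product with an automaton for the negated property alone.

### 3.2 Fairness with Arbitrary Modalities

**Definition 2.** Let $M$ be a modality.

- $M$ *stores* if there are an idempotent $e\in S$ and $\rho,x,y\in eSe$, with $\rho$ idempotent, such that $\rho xy\rho=\rho$ but $\rho x\rho$ or $\rho y\rho$ is not a unit of $\rho S\rho$.
- $M$ *counts* if $[z^Nv]\ne[z^{N+1}v]$ for some $z\in S$ and some $v$.
- $M$ *looks ahead* if there are aligned words $z_0,z_1$ with the same first letter such that $z_iz_j\sim z_i$ for all $i,j$, and $[z_0v]\ne[z_1v]$ for some $v$.
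- $M$ *looks ahead on cycles* if this holds with $v=z_0^\omega$.

In the first condition, $x$ and $y$ act as a write and a matching read, with any amount of idle time $e$ between them. It says that some monoid $eSe$ lies outside **DS**. In the last condition we have $z_1z_0^\omega\sim z_1^\omega$, so it says that $[z_0^\omega]\neq[z_1^\omega]$.

Let $M^*$ be the fair modality that checks predictions of the verdicts of $M$:

$$M^*(\vec p,r,r')=\mathsf{FG}\big((r\to M(\vec p))\wedge(r'\to\neg M(\vec p))\big).$$

We say that a problem has *long counterexamples* if there are violated instances of arbitrarily large size $n$ whose counterexamples all have length $2^{n^{\Omega(1)}}$.

**Theorem 2.** *Let $\mathcal M$ be any finite set of ω-regular modalities. If some member is not order-blind, then $\mathrm{FairMC}(\mathcal M)$ is PSPACE-complete and has long counterexamples.*

*A modality $M$ is order-blind iff $M$ does not look ahead on cycles and $M^*$ does not store. This is decidable.*

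Long counterexamples give an obstruction that needs no complexity assumption. If the truth of a formula depended only on the recurring edges of a polynomial-size graph of the system's paths, its counterexamples could be kept polynomially long.

### 3.3 General Formulas

We now allow all formulas and no longer assume that F is available. Call $M$ *local* if $[bv]$ is independent of $v$ for every block $b$. Call it *almost fair* if $[bxv]=[bv]$ for every block $b$, aligned $x$ and infinite $v$.

**Theorem 3.** *For a finite set $\mathcal M$ of ω-regular modalities, the following conditions are decidable.*

- *(A) All members are local.*
- *(B) No member stores, counts or looks ahead.*
- *(C) All members are almost fair, and none stores or looks ahead on cycles.*

*If none of them holds, $\mathrm{MC}(\mathcal M)$ is PSPACE-complete and has long counterexamples.*

*If (A) or (C) holds, or if (B) holds and all members are solvable, every violated formula has a counterexample of length polynomial in $|\mathcal K|$ and $|\varphi|$. In these cases $\mathrm{MC}(\mathcal M)$ is in P if all verdicts depend only on the first letter, and is coNP-complete otherwise.*

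### 3.4 Formula Characterization

**Example 1.** The operator X satisfies (A), and F and XF satisfy (B). Both X and U look ahead on cycles, and neither F nor U is local. This recovers the classification of [19] for the future operators, with subformulas shared.

**Example 2.** The modality $\mathsf G(a\to\mathsf{XX}b)$ satisfies (B). Each monoid $eSe$ consists of $e$ and at most a zero, so it does not store. It does not count, being LTL-definable. It does not look ahead, because $z_0v\sim z_0z_1v$, $z_1v\sim z_1z_0v$, and its language is closed under suffixes. It can thus be nested freely with F and XF within coNP.

**Example 3.** The formula $\mathsf{FG}(a\vee\mathsf X(b\,\mathsf U\,c))$ of [14] stores. The letter $e=\{a,b\}$ is neutral and can pad words to any length. Take $\rho=\{a\}$, $x=\{b\}$ and $y=\{a,c\}$. The letter $x$ raises an obligation, which $y$ fulfils and $\rho$ violates. So $\rho xy\rho\sim\rho$, while $\rho^\omega$ is accepted and $(\rho x\rho)^\omega$ is rejected. By the reduction in Appendix C, even Boolean combinations of unnested instances of this pattern are PSPACE-hard.

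**Example 4.** The modality $\neg b\wedge\mathsf Xa\wedge\mathsf{FG}b$ looks ahead, but it is false on all cyclic words. It satisfies (C) and neither (A) nor (B). Together with GF it gives a coNP-complete problem. Together with F, or with X, it gives a PSPACE-complete one.

**Example 5.** The modality "$a$ holds a finite and even number of times" counts, so its model checking problem is PSPACE-complete. On cyclic words it agrees with $\mathsf G\neg a$, so Algorithm 1 handles its fair formulas.

## 4 Conclusion

For ω-regular future modalities, SCC analysis of fairness works exactly for the order-blind ones, and every other choice is PSPACE-complete. For solvable modalities the gap between coNP and PSPACE persists for all formulas. We leave open the upper bound in case (B) with non-solvable groups, as well as the classifications with past modalities and with formulas written as trees.

## Appendix

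### A. Contracting Words

A *contraction* turns an aligned word $pbxbq$ into $pbq$, where $b$ is a block and $p,x,q$ are aligned. We use the following observation for aligned $z,w$ with $z$ nonempty.

**(O)** If $\Theta(zwz)\subseteq\Theta(zz)$, then some power of $z$ can be turned into $zwz$ by contractions.

To see this, let $b_0$ be the last block of $z$, let $w=b_1\cdots b_{k-1}$, and let $b_k$ be the first block of $z$. Between its first and last copies of $z$, a high power of $z$ contains disjoint occurrences of $b_0b_1,\ b_1b_2,\dots,b_{k-1}b_k$ in this order. Contract from the first copy to the first pair, from each pair to the next, and from the last pair to the last copy.

**Lemma 1.** *Suppose $M$ does not store, and let $\varepsilon\in S$ be idempotent.*

*(a) If $w$ contracts to $w'$ and $\varepsilon w\varepsilon$ is a unit, then so is $\varepsilon w'\varepsilon$.*

*(b) If $z,w$ are aligned, $z$ has image $\varepsilon$, and $\Theta(zwz)\subseteq\Theta(zz)$, then $\varepsilon w\varepsilon$ is a unit.*

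*Proof.* Let $w=pbxbq$, write $b\sim ses'$ by (S1), and let $a$ be the inverse of $\varepsilon w\varepsilon$. Put

$$A=apse,\qquad B=es'xse,\qquad C=es'q\varepsilon.$$

Then $ABC=\varepsilon$. So $\rho=BCA$ is an idempotent of $eSe$, and $\rho\cdot B\cdot CA\cdot\rho=\rho$. Since $M$ does not store, $\rho CA\rho$ is a unit of $\rho S\rho$. It has the factor $AC$, and $\varepsilon=A\rho BC$. By (S2), $AC=a\cdot\varepsilon w'\varepsilon$ is a unit of $\varepsilon S\varepsilon$. This proves (a), and (b) follows by (O). ∎

**Lemma 2.** *Let $\varepsilon\in S$ be idempotent. Let $Y_0,Y_1$ be words with the same first letter, and let $P$ be a word such that each $PY_i$ is aligned and each $\gamma_i=\varepsilon PY_i\varepsilon$ is a unit.*

*(a) If $M$ does not look ahead on cycles, then $[Y_0\varepsilon^\omega]=[Y_1\varepsilon^\omega]$.*

*(b) If $M$ neither counts nor looks ahead, and $\gamma_0=\varepsilon$, then $[Y_0\varepsilon v]=[Y_1\varepsilon v]$ for all $v$.*

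*Proof.* Let $E$ be a block with image $\varepsilon$, and put $z_i=Y_iEP$. From $\gamma_j^N=\varepsilon$ we get $z_iz_j^N\sim z_i$. So $z_0^N$ and $z_1^N$ have the same first letter and satisfy $z_i^Nz_j^N\sim z_i^N$.

Part (a) follows because $z_i^\omega\sim Y_i\gamma_i^\omega\sim Y_i\varepsilon^\omega$. For (b), put $v'=Y_0Ev$. Since $M$ does not count,

$$[Y_i\varepsilon v]=[z_iv']=[z_i^{N+1}v']=[z_i^Nv'].$$

Since $M$ does not look ahead, this is independent of $i$. ∎

**Lemma 3.** *Suppose $M$ does not look ahead on cycles, and at least one of $M$ and $M^*$ does not store. Then $M$ is order-blind with the fixed block length $m$.*

*Proof.* Let $\Lambda(z)$ be the vector of verdicts on the first block of $z^\omega$. We first show that if $z$ contracts to $z'$, then

$$\Lambda(z^{2N}z')=\Lambda(z).\tag{1}$$

If $M$ does not store, $z^Nz'z^N$ is a unit by Lemma 1(a). Now (1) follows from (S4), since $(z^{2N}z')^\omega=z^N(z^Nz'z^N)^\omega$.

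Suppose instead that $M^*$ does not store. Let $\hat z$ be $z$ with the predictions $\Lambda(z)$ on its first block. Put $y=\hat zz^{2N}$ and $y'=\hat zz^{2N-1}z'$, with no other predictions. Then $M^*$ accepts $y^\omega$. By Lemma 1(a) and (S4), it also accepts $(y^Ny'y^N)^\omega$. So the predictions on a late copy of $y'$ are correct. From that copy on, $M$ reads $z^{2N}z'(z^{j}z')^\omega$, where $j$ is a positive multiple of $N$. This gives (1).

Now fix a set $\Theta$ and a block $b$. Let $\mathcal C$ be the semigroup of aligned words $z$ that begin with $b$ and satisfy $\Theta(zb)\subseteq\Theta$. Call $z\in\mathcal C$ *full* if $\Theta(zb)=\Theta$, and *low* if its image lies in the minimal ideal of the image of $\mathcal C$. We must show that $\Lambda$ is constant on full words.

*Every full word has the value of some low word.* Let $z$ be full and $w$ low. By (O), there is a sequence of contractions $w_0,\dots,w_k$ in $\mathcal C$ from a power $w_0$ of $z$ to $w_k=zwz$. Put $Z_0=w_0$. Given $Z_i=A_iw_i$, with $A_i$ empty or in $\mathcal C$, put $Z_{i+1}=Z_i^{2N}A_iw_{i+1}$. By (1), $\Lambda(Z_k)=\Lambda(z)$, and $Z_k$ is low.

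*All low words have the same value.* Let $u_0,u_1$ be low, and write $u_i=Pr_i$ for a proper prefix $P$ of $b$. Apply Lemma 2(a) with $\varepsilon=u_0^N$ and $Y_i=r_iu_i^N$. The $\gamma_i$ are units by (S2), and $u_i^N\varepsilon^\omega\sim u_i^\omega$ by (S4). Hence $[r_0u_0^\omega]=[r_1u_1^\omega]$. ∎

### B. Detecting Errors

A reduction must say that no error occurs, possibly without using G. There are two ways to do so.

A *finite test* of $M$ is a pair $(\bar S,\rho)$, with $\rho$ idempotent, such that $\rho\bar S\rho$ contains a non-unit.

A *limit test* is a pair $(T,\rho)$ of a subsemigroup $T\subseteq S$ and an idempotent $\rho\in T$, together with a word $u$ and an idempotent non-unit $\kappa\in\rho T\rho$, such that:

- $[u\kappa\rho^\omega]=[u\rho^\omega]$;
- $[ut_1t_2\cdots]\ne[u\rho^\omega]$ whenever all $t_i$ lie in $\rho T\rho$ and infinitely many are non-units.

**Lemma 4.** *Let a finite semigroup $T$ be generated by $\Gamma$, and let $f$ be an idempotent outside its minimal ideal. There are an idempotent $\rho$ that is $\mathcal J$-equivalent to $f$ and a $\gamma\in\Gamma$ such that $\rho\gamma\rho$ is a non-unit.*

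*Proof.* Take a shortest product $w=w'\gamma$ of generators such that $fwf$ is a non-unit. One exists because every element of the minimal ideal qualifies. Let $a$ be the inverse of $fw'f$, and put $\rho=aw'$. Then $\rho f=f$ and $f\rho=\rho$. So $\rho$ is idempotent and $\mathcal J$-equivalent to $f$. Finally, $\rho\gamma\rho=a(fwf)\rho$ is a non-unit by (S2). ∎

**Lemma 5.** *Let $T\subseteq S$ be generated by $\Gamma$ and have minimal ideal $I$. Suppose $[uks^\omega]\ne[uk^\omega]$ for some word $u$, some $k\in I$ and some $s\in T$. Then there is a limit test $(T,\rho)$ such that $\rho\in TsT$ and $\rho\gamma\rho$ is a non-unit for some $\gamma\in\Gamma$.*

*Proof.* Call an idempotent $g\in T$ *invisible* if $kg^\omega\sim k^\omega$ for all $k\in I$, and *visible* otherwise. Idempotents of $I$ are invisible, by (S4) and $k=k^{N+1}$. It follows that $(kt)^\omega=k(tk)^\omega\sim k^\omega$ for all $t\in T$. So an invisible $g$ satisfies

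$$ktg^\omega\sim k^\omega\qquad(k\in I,\ t\in T).\tag{2}$$

By (2) and (S3), visibility is constant on $\mathcal J$-classes.

The idempotent $s^N$ is visible. Among the visible idempotents in $TsT$, choose $f$ generating a smallest ideal. Lemma 4 gives $\rho$ and $\gamma$. As $\rho$ is visible, we may choose $u$ and $k\in I$ anew so that $[uk\rho^\omega]\ne[uk^\omega]$. The word of the test is $uk$.

By Ramsey's theorem, a sequence over $\rho T\rho$ with infinitely many non-units can be grouped as $tg^\omega$ with $g$ an idempotent non-unit. This $g$ generates a smaller ideal than $\rho$, so it is invisible. By (2), the verdict is $[uk^\omega]$.

Finally, $\kappa=(\rho k\rho)^N$ lies in $I$, so it is a non-unit, and $k\kappa=(k\rho)^{N+1}=k\rho$. ∎

**Lemma 6.** *(a) If $M$ is not almost fair and does not count, it has a finite test.*

*(b) If $M$ is almost fair and not local, it has a limit test.*

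*(c) If $M$ stores, it has a test $(T,\rho)$ of one of the two kinds, and elements $e,x,y$ of $\bar S$ or $S$ respectively, with the following properties. The element $e$ is idempotent and neutral for $\rho,x,y$. We have $\rho xy\rho=\rho$. Both $\rho x\rho$ and $\rho y\rho$ lie in $T$, and at least one is a non-unit.*

*Proof.* (a) Suppose there is no finite test. Then all idempotents of $\bar S$ are $\mathcal J$-equivalent. By (S1), $\bar S$ is its own minimal ideal, so it is completely simple. For blocks $b,c$ and aligned $x$, the elements $bxc$ and $bc$ therefore lie in one subgroup. Write $bxc\approx zbc$ with $z$ in that subgroup. Since $M$ does not count,

$$[bxcv]=[z^{N+1}bcv]=[z^Nbcv]=[bcv].$$

Thus $M$ is almost fair, a contradiction.

(b) For some block $b$, the verdict $[bv]$ takes both values. By ω-regularity it does so on ultimately periodic words $v$, which we may write with aligned prefix and period. Fix $k$ in the minimal ideal of $S$. As $M$ is almost fair, $[bks^\omega]$ is not constant in $s\in S$. Apply Lemma 5 with $T=S$.

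(c) Take $e,f,x,y$ from Definition 2, writing $f$ for the idempotent called $\rho$ there. Put $g_1=fxf$ and $g_2=fyf$. Choose $i$ so that $g=g_i^N\ne f$. If $g\not\approx f$, the images in $\bar S$ are as required.

So assume $g\approx f$. Then $[u(fs)^\omega]\ne[u(gs)^\omega]$ for some words $u,s$. We can make $s$ aligned. Represent $f$ and $g$ by blocks, and pass from the period $(fs)^m$ to $(gs)^m$ one occurrence at a time. At a step where the verdict changes, rotate the period to begin at that occurrence, extending $u$ accordingly. With $t=fsf\in S$ we now have

$$[ut^\omega]\ne[u(gt)^\omega].$$

Let $T_0$ be generated by $g_1,g_2,t$, and let $\bar T_0$ be its image in $\bar S$. There are two cases.

- If $t^N$ lies outside the minimal ideal of $\bar T_0$, apply Lemma 4 in $\bar T_0$. This gives a finite test.
- Otherwise some $k$ in the minimal ideal of $T_0$ satisfies $k\approx t^N\approx(gt)^N$. Then $[ukt^\omega]\ne[uk(gt)^\omega]$. Lemma 5, applied to $t$ or to $gt$, gives a limit test.

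In both cases the idempotent of the test has the form $\rho=ptq$, with $p,q$ in $T_0$ or $\bar T_0$. Moreover $\rho\gamma\rho$ is a non-unit for some $\gamma\in\{g_1,g_2,t\}$.

If $\gamma$ is $g_1$ or $g_2$, keep $x$ and $y$. Suppose $\gamma=t$. If $\rho pt\rho$ is a non-unit, replace $(x,y)$ by $(pt,q)$. If it has an inverse $a$, replace $(x,y)$ by $(ap,t)$. In each case $\rho xy\rho=\rho$, and $e$ is neutral because $T_0\subseteq eSe$. ∎

### C. The Reductions

**Lemma 7.** *In each of the following cases, $\mathrm{MC}(\mathcal M)$ is PSPACE-hard and has long counterexamples.*

1. *Some member stores.*
2. *Some member looks ahead, and some member has a finite test.*
3. *Some member looks ahead on cycles, and some member has a limit test.*
4. *Some member counts.*

*Proof.* It suffices to prove hardness for the existence of a witness. We work in *limit mode* when a limit test is used, and in *finite mode* otherwise.

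**The structure.** Paths run through a fixed initial segment and then through *slots*. Each slot is a path of $D$ states, where $D$ is a large constant multiple of $m$. In finite mode a path may then exit into a *tail*, which is a single lasso. All infinite contexts $v$ below can be taken ultimately periodic, by ω-regularity. The initial segment and the tail have constant size, large enough to spell the finitely many contexts that we use.

Using fresh atomic propositions, we can feed a modality any word whose letters are determined by the current state. We can also choose between two such words, letter by letter, according to a formula. A *signal* is a formula that is constant on each slot and false elsewhere. In finite mode we require this only on exiting paths.

The *standard feed* with contexts $u,v$ and idle element $e$ spells $u$ and then a sequence of blocks. The first block lying wholly inside a slot is the *payload* of that slot. It may depend on the slot and on a signal. All other blocks represent $e$. In the tail the feed completes its current block, adds an idle block, and spells $v$. Standard feeds give three tools.

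- *Exiting.* A modality that has a finite test or counts is not local. So $[bv]$ depends on $v$ for some block $b$. By (S1), there are $u,v$ and an idempotent $e$ with $[ue^\omega]\ne[uev]$. Feeding only idle blocks gives a formula that holds exactly on exiting paths. In finite mode we always conjoin this formula.
- *Finite tests.* Finitely many contexts separate the elements of $\bar S$. So we can say that the product of the blocks is $\rho$ in $\bar S$. Take idle element $\rho$, and let the payload be a non-unit where a signal $\psi$ holds and $\rho$ elsewhere. This expresses $\mathsf G\neg\psi$ at the initial position.
- *Limit tests.* The same feed, with the non-unit $\kappa$, expresses $\mathsf{GF}\psi$.

**Tilings.** In cases 1–3 we reduce from corridor tiling, which is PSPACE-complete [20]. The input consists of tiles with four coloured sides, a width $n$ in unary, and a first and a last row. The question is whether a rectangle of some height can be tiled so that adjacent sides match.

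A *round* is a sequence of horizontally matching rows from the prescribed first row to the prescribed last. It is *correct* if each top colour equals the bottom colour above it. A polynomial-size structure generates rounds, one tile per slot. Its states record the tile, the column, and whether the row is first or last.

In finite mode the structure exits after one round. In limit mode it starts again, and we conjoin a formula saying that infinitely many rounds end. We construct a formula that holds if all rounds are correct, and fails if the single round, or infinitely many rounds, are incorrect. This proves hardness. Tiles that simulate a binary counter then force exponentially long witnesses.

**Case 1.** Take the test and $e,\rho,x,y$ from Lemma 6(c). Put $\beta=\rho x$ and $\alpha=y\rho$. For each column $i$ and colour $c$, use a feed with idle element $e$. The payload of a slot is the product of those items below that apply, in this order, or $e$ if none does:

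- $\rho$, if the slot begins a round;
- $\alpha$, if it is in column $i$, is not in the first row, and has bottom colour $c$;
- $\beta$, if it is in column $i$, is not in the last row, and has top colour $c$;
- $\rho$, if it ends a round.

The value of a round in this feed is a product of the elements $\rho$, $\rho xy\rho$, $\rho x\rho$ and $\rho y\rho$. So it lies in $\rho T\rho$. In a correct round every feed has the form $\rho(\beta\alpha)^*\rho$, with value $\rho$.

Suppose a round has a mismatch in column $i$. At the first mismatch there, the feed of the bottom colour contains an $\alpha$ that does not directly follow a $\beta$. This gives a factor $\rho y\rho$. At the last mismatch, the feed of the top colour contains a $\beta$ that is not directly followed by an $\alpha$. This gives a factor $\rho x\rho$. So the round has a non-unit value in some feed.

In finite mode, require every feed to have value $\rho$. In limit mode, require every feed to have verdict $[u\rho^\omega]$. If infinitely many rounds are incorrect, some feed receives infinitely many non-units and fails.

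**Cases 2 and 3.** Take $z_0,z_1,v$ from Definition 2, with $v=z_0^\omega$ in case 3. Pad $z_0$ and $z_1$ to length $D$ by appending blocks equivalent to $z_0$. For an atomic signal $p$, we build formulas $\psi_j$ that agree with $\mathsf X^jp$ after the initial segment. Start with $\psi_0=p$.

Number the positions from the start of the first slot. Call a position $t$ in a slot *critical* if $t\equiv-j-1\pmod D$. At all other positions, $\mathsf X^{j+1}p$ agrees with $\psi_j$. For a critical $t$, the formula $\psi_j$ has a constant value $i$ on $t+1,\dots,t+D$.

We can therefore feed $z_i$ on $t,\dots,t+D-1$, choosing each letter according to $\psi_j$. The first letter is correct because $z_0$ and $z_1$ share it. In finite mode, we feed $v$ after the last such interval. In both modes the verdict at $t$ is $[z_iv]$. For limit mode this uses

$$z_iz_{i'}z_{i''}\cdots\ \sim\ z_i(z_0z_{i'})(z_0z_{i''})\cdots\ \sim\ z_iz_0^\omega.$$

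This verdict determines $i$. So $\psi_{j+1}$ is obtained from $\psi_j$ with a constant number of new subformulas.

We can now define the signal *error*: the slot is not in the last row, and its top colour differs from the bottom colour $nD$ positions later. Require $\mathsf G\neg\mathit{error}$ in case 2 and $\neg\mathsf{GF}\mathit{error}$ in case 3.

**Case 4.** Take $z,v$ from Definition 2. The map $V(a)=[z^{N+a}v]$ is periodic and not constant. Let $r\ge2$ be its least period. The values $V(c+a)$ for $0\le a<r$ determine $c$ modulo $r$.

For a signal $\psi$, let $\#\psi$ be the number, modulo $r$, of strictly later slots that satisfy $\psi$. We claim that "$\#\psi=c$" is definable as a signal. Use standard feeds with idle element $z^N$, and with payload $z^{N+1}$ where $\psi$ holds and $z^N$ elsewhere. Take a left context of each length below $m$, and the right contexts $z^av$ for $0\le a<r$.

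Each position of a slot begins a block for one of the left contexts. The $r$ verdicts there give the number of remaining payloads $z^{N+1}$ modulo $r$. Whether this includes the slot's own payload depends only on the state, so we can subtract it. This proves the claim. In the same way, the total count modulo $r$ is available at the initial position.

We reduce from the truth of a quantified Boolean formula $Q_nx_n\cdots Q_1x_1\,\chi$. The structure generates any positive number of identical slots and then may exit. Index the slots $0,1,2,\dots$ backwards from the tail. The base-$r$ digits of the index are definable by

$$d_0=\#(\text{in a slot}),\qquad d_j=\#(d_0=\dots=d_{j-1}=r-1).$$

Read $x_k$ as "$d_{2k-2}=1$". A *$k$-stretch* is an interval of indices $[ar^{2k},(a+1)r^{2k})$. We define signals $o_k$ with the following property. In each $k$-stretch, $o_k$ holds exactly once if $Q_kx_k\cdots Q_1x_1\,\chi$ is true there, and never otherwise. Their values at an index do not depend on how many larger indices exist.

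Put $o_0=\chi$. For $c\in\{0,1\}$, put $A_c=\#(o_{k-1}\wedge d_{2k-2}=c)$. Over a whole $k$-stretch, $A_c$ receives the same bit $r$ times, once for each value of $d_{2k-1}$. So $A_c=0$ at the least index of every $k$-stretch.

Each $k$-stretch has one index with $d_{2k-1}=1$ and all lower digits 0. There $A_c$ is the truth value of the inner formula for $x_k=c$. Let $o_k$ hold only at this index, and there iff $(A_0=1)\wedge(A_1=1)$ when $Q_k=\forall$, or iff $(A_0=1)\vee(A_1=1)$ when $Q_k=\exists$.

Require the total count of $o_n$ to be nonzero modulo $r$. The resulting formula has polynomial size. If the quantified formula is true, the path with $r^{2n}$ slots is a witness. If it is false, $o_n$ never holds. Every witness has more than $r^{2n-1}$ slots. ∎

### D. Proof of Theorem 2

Suppose $M$ looks ahead on cycles. The modality GF has a limit test by Lemma 6(b), so case 3 of Lemma 7 applies. The formula it constructs is a Boolean combination of GF-formulas.

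Suppose $M^*$ stores. As $M^*$ is fair, its semigroup $\bar S$ is trivial, so case 1 works in limit mode. The formula it constructs is a Boolean combination of $M^*$-formulas.

In both cases the formula is fair and can be written in $\mathrm{LTL}(\{M,\mathsf F\})$ with linear growth. So $\mathrm{FairMC}(\{M\})$ is PSPACE-hard and has long counterexamples. By Theorem 1, $M$ is then not order-blind. If neither case holds, $M$ is order-blind by Lemma 3.

The conditions of Definition 2 depend only on first letters and on images in the syntactic semigroup. Indeed, every infinite word is equivalent to some $sg^\omega$ with $s,g$ in that semigroup. So the conditions are decidable. The same holds for being local or almost fair. ∎

### E. Shortening Walks

We use two published results.

- **Nilpotent kernels [1].** Let $\pi:Q'\to Q''$ be a surjective morphism of finite semigroups, and let $p$ be prime. Suppose that for each idempotent $\varepsilon\in Q'$, the monoid $\varepsilon\,\pi^{-1}(\pi(\varepsilon))\,\varepsilon$ is a $p$-group. Then the kernel of $\mathbb F_p[Q']\to\mathbb F_p[Q'']$ is a nilpotent ideal.
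- **Chevalley's theorem.** Polynomials over $\mathbb F_p$ without constant terms have a nonzero common root if the number of variables exceeds the sum of their degrees.

**Lemma 8.** *Let the members of $\mathcal M$ be solvable and not store. There is a constant $d$ with the following property. Let $\mu_1,\dots,\mu_n$, with $n\ge1$, label the $\nu$ vertices of a graph with blocks, each $\mu_j$ for some member of $\mathcal M$. For every walk $R$ of length at least $dn^d\nu^3$, there is a strictly shorter walk $R'$ with the same endpoints and edge set such that $\mu_j(R')\sim\mu_j(R)$ for all $j$.*

*Proof.* Fix a modality. For a nonempty aligned word $w$, let $\tau(w)$ consist of its first block, its last block and $\Theta(w)$. This is a morphism onto a finite semigroup whose subgroups are trivial. Let $Q$ be the semigroup of pairs formed by the image of $w$ in $S$ and $\tau(w)$. Its subgroups are solvable.

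By Lemma 1(b), if $\varepsilon\in Q$ is idempotent and $\tau(t)=\tau(\varepsilon)$, then $\varepsilon t\varepsilon$ is a unit. This property, and solvability, pass to every quotient of $Q$ through which $\tau$ factors.

Take a maximal chain of congruences on $Q$ from equality to the kernel of $\tau$. Each step is a map $Q'\to Q''=Q'/{\equiv}$, where $\equiv$ is a minimal nontrivial congruence.

*Each step has a nilpotent kernel over some $\mathbb F_p$.* For an idempotent $\varepsilon\in Q'$, the set $H_\varepsilon=\{\varepsilon t\varepsilon:t\equiv\varepsilon\}$ is a normal subgroup of the group of units of $\varepsilon Q'\varepsilon$. We need one prime $p$ such that all $H_\varepsilon$ are $p$-groups. If they are all trivial, any prime works.

Otherwise fix a nontrivial $H_\varepsilon$. Let $P\le H_\varepsilon$ be a minimal normal subgroup of the group of units. By solvability, $P$ is a $p$-group for some $p$. Define a congruence by letting $s\simeq t$ if

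$$\varepsilon xsy\varepsilon\in P\iff\varepsilon xty\varepsilon\in P\qquad\text{for all }x,y\in Q'.$$

By normality and (S2), it identifies every element of $P$ with $\varepsilon$. So it meets $\equiv$ nontrivially, and minimality gives ${\equiv}\subseteq{\simeq}$. Taking $x=y=\varepsilon$ shows that $H_\varepsilon=P$.

Restricting $\equiv$ to an ideal, with equality elsewhere, also gives a congruence. By minimality, $\equiv$ is therefore trivial outside the ideal generated by $\varepsilon$. It is also trivial on the elements that generate strictly smaller ideals. So $H_f$ is trivial unless $f$ is $\mathcal J$-equivalent to $\varepsilon$. In that case write $f=xy$ and $\varepsilon=yx$. The map $a\mapsto yax$ embeds $H_f$ in $H_\varepsilon$. This proves the claim.

*Induction along the chains.* A walk longer than a constant times $\nu^3$ contains a cycle that avoids the first occurrence of every edge. Deleting this cycle preserves the endpoints and the edge set, and hence every $\tau(\mu_j(R))$. We now refine the preserved images, one step of one modality's chain at a time.

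Suppose all walks of length at least $\ell$ can be shortened while preserving the current images. Let the next step be $Q'\to Q''$, with kernel $I$ over $\mathbb F_p$ and $I^c=0$. Cut a walk of length at least $k\ell$ into vertex sequences $R_1,\dots,R_k$ of length at least $\ell$, and shorten each $R_i$ to $R_i'$. For $x\in\{0,1\}^k$, let $R(x)$ use $R_i'$ if $x_i=1$ and $R_i$ otherwise. Every $R(x)$ has the same endpoints, edge set and current images.

For a labelling that belongs to this modality, the image of $R(x)$ in $\mathbb F_p[Q']$ is

$$\prod_{i=1}^k\big(a_i+x_i(a_i'-a_i)\big),$$

where $a_i$ and $a_i'$ are the images of $R_i$ and $R_i'$. Since $a_i'-a_i\in I$, each coordinate is a polynomial in $x$ of degree less than $c$.

Equality with the images of $R(0)$ is thus a system of at most $n|Q'|$ equations without constant terms. Substitute $x_i=y_i^{p-1}$. If $k>n|Q'|c(p-1)$, Chevalley's theorem gives a nonzero solution, and hence a strictly shorter walk. Each step multiplies $\ell$ by $O(n)$, and the number of steps is constant. ∎

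### F. Proof of Theorem 3

Decidability was shown in Appendix D.

**The hard cases.** Suppose none of (A), (B), (C) holds. If a member stores or counts, Lemma 7 applies. Otherwise some member looks ahead, since (B) fails. If a member is not almost fair, Lemma 6(a) and case 2 of Lemma 7 apply. If all members are almost fair, then one looks ahead on cycles, since (C) fails, and one is not local, since (A) fails. Now Lemma 6(b) and case 3 apply.

**Case (A).** The truth of $\varphi$ depends only on the first $m|\varphi|+1$ states. Any finite path extends to a lasso with at most $|\mathcal K|$ more states.

**Shortening the loop in cases (B) and (C).** All members are order-blind by Lemma 3. View a witness $\sigma c^\omega$ as a walk in the block graph. Choose a closed walk $c'$ of length $O(|\mathcal K|^{3m})$ with the same first vertex and edge set as $c$. By the proof of Theorem 1, the truth values on $c^\omega$ are given by vertex labellings.

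We claim that on $\sigma c^Nc'^\omega$, every subformula keeps its values on $\sigma$ and follows these labellings afterwards. By induction, the argument word of a modal subformula changes from $uC^\omega$ to $uC^NC'^\omega$. Here $C$ and $C'$ have the same first block, and $\Theta(C^\omega)=\Theta(C'^\omega)$. Call this set $\Theta$. Lemma 1(b) and (S4) give $C^NC'^\omega\sim C^\omega$. So the values on $\sigma$ are unchanged.

A later block $b$ begins a suffix $bWC'^\omega$, where $PbW$ equals $C^N$ or $C'$ for some aligned $P$. By Lemma 1(b) and (S4), $C'^\omega\sim(C'^NPbW)^\omega$. So the verdicts on $b$ are those in the cyclic word $(bWC'^NP)^\omega$, namely $\lambda_\Theta(b)$. This proves the claim.

It remains to bound a shortest aligned $\sigma$ such that $\sigma c'^\omega$ is a witness.

**Shortening the prefix in case (C).** Suppose a vertex repeats in $\sigma$ after the first $|\varphi|+1$ vertices. Delete the closed walk between the two occurrences, and let $i$ be the position where it began. Values after the deleted part do not change.

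A subformula of modal depth $j$ also keeps its values at the positions below $i-jm$. Indeed, by induction its two argument suffixes have the forms $bxv$ and $bx'v$, with $b$ a block and $x,x'$ aligned, and the modality is almost fair. In particular $\varphi$ still holds initially, contradicting minimality. Hence $\sigma$ has $O(|\varphi|+|\mathcal K|^m)$ vertices.

**Shortening the prefix in case (B).** By Simon's theorem [18], every nonempty sequence of blocks has a factorization tree whose height is bounded in terms of $S$. Each inner node has either two children, or children that all have the same idempotent image.

Mark the leaves that are reached by moving only to first and last children. Their number is bounded by a constant. Each maximal unmarked factor $W$ consists of the middle children of one node. So $W$ has an idempotent image $\varepsilon$, and the rest of the infinite word has the form $Ev$ with $E\sim\varepsilon$.

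We need the following fact. Let $W=p_0bq_0$ and $W'=p_1bq_1$ be aligned factorizations with a common block $b$, and let $W'\sim W$. Then

$$\text{the verdicts on }b\text{ in }bq_0Ev\text{ and in }bq_1Ev\text{ agree.}\tag{3}$$

To prove it, note that $WW'$ contracts to $p_0bq_1$. So $\varepsilon p_0bq_1\varepsilon$ is a unit by Lemma 1(a). For each factorization $b=y'y$ with $y$ nonempty, apply Lemma 2(b) with $P=p_0y'$ and $Y_i=yq_i$.

Now mark the argument word of every modal subformula on $\sigma$. This marks $O(|\varphi|)$ places in $\sigma$. Let $R$ be a maximal subwalk without marks. By induction on subformulas, and by (3) with $W'=W$, all truth values on $R$ are functions of the vertex. So the argument words on $R$ are given by vertex labellings $\mu_j$.

If $R$ reaches the length in Lemma 8, replace it by the shorter walk $R'$. We show by induction that every subformula keeps its values outside $R$ and follows the same vertex labelling on $R'$.

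- After $R$, the suffixes are unchanged.
- Before $R$, the verdicts are unchanged because $\mu_j(R')\sim\mu_j(R)$.
- Inside $R'$, every vertex also occurs in $R$. The enclosing factor $W$ has become some $W'\sim W$, so (3) applies.

We would thus obtain a shorter witness. So every such $R$ has polynomial length, and so does $\sigma$.

**Hardness for coNP.** If all verdicts depend only on the first letter, every formula can be evaluated in the initial state. Otherwise we reduce from propositional satisfiability. Let $n$ successive slots choose the values of $n$ variables. It suffices to read each value by a formula at the initial position.

If some member is not local, it has a test by Lemma 6(a) or (b). With a finite test, exit after these slots and read variable $i$ by $\mathsf F\psi_i$, where the signal $\psi_i$ says that slot $i$ chose true. With a limit test, repeat the slots forever and use $\mathsf{GF}\psi_i$.

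If all members are local, then for one of them two blocks with the same first letter have different verdicts. Apply Lemma 2(a) to these blocks, with $P$ empty and $\varepsilon$ in the minimal ideal of $S$. It shows that this member looks ahead on cycles. Use an empty initial segment and one dummy slot, and repeat the slots forever. The formulas for $\mathsf X^{iD}p$ from Appendix C then read the variables.

In each case every path determines an assignment, and every assignment arises from a path. This completes the proof. ∎
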